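# Sharp Limits for Classifying Gaussian Locally Stationary Time Series Based on High-lag Autoregressive Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Ding and Li (2025) classify a locally stationary time series of length $n$ by fitting a time-varying autoregression of order $b$ with $c$ basis functions, and thresholding the maximum deviation of the coefficient functions at the $m$ highest lags. In this article, we determine how much any classifier can learn from those $mc$ estimated coefficients. We consider Gaussian series with constant innovation variance and geometrically decaying dependence. The tuning parameters are deterministic, obey their growth condition, make the sieve bias small, and satisfy $b\gg\log n$. For the Legendre basis with $m,c\to\infty$, we obtain the exact limiting Bayes error along every fixed direction in the space of coefficient functions. The critical separation is $(mc)^{-1/2}\gg n^{-1/4}$, and a quadratic rule attains it with one training series per class. The maximum deviation feature does much worse. When $c\gg\log^2m$, its distribution depends asymptotically only on the dynamics at the two endpoints of the record. Every threshold rule then has error tending to $1/2$ for white noise against an autoregression whose coefficient rises from $0$ to $0.9$ and returns. The proofs rest on a normal approximation in total variation for the entire least squares vector.

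**Key Words:** Autoregressive approximation; Bayes error; Locally stationary time series; Time series classification; Total variation.

## 1 Introduction

Long nonstationary recordings, such as the electroencephalograms used to diagnose epilepsy, are usually classified in two stages. Each recording is reduced to features, and a rule is then trained on the features. What the first stage loses cannot be recovered in the second, however many subjects are available. Our motivation is the structural classifier of Qian, Ding and Li (2025), hereafter QDL. It fits a time-varying autoregressive (AR) model of diverging order, keeps only lags in the upper half, and records how much their coefficient functions fluctuate over time. The rationale is that high lags amplify mild differences between autocovariance functions. We ask how well *any* classifier can do after this reduction.

The related theory falls into two categories. The first studies particular discriminant rules, based on local spectra (Huang et al., 2004; Sakiyama and Taniguchi, 2004), wavelet spectra (Fryzlewicz and Ombao, 2009), or AR coefficient functions (QDL, extended to vector series by Ding et al., 2026). The second studies linear, quadratic and maximum statistics of AR estimates of growing order (Berk, 1974; Lewis and Reinsel, 1985; Jirak, 2012; Ding and Zhou, 2023). To our knowledge, neither gives a lower bound for all rules based on a set of estimated coefficients. Such a bound requires control of every measurable function of the estimates.

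In this article, we obtain such a bound and show that it is sharp. We work with Gaussian series having constant innovation variance and geometrically decaying dependence. The order $b\gg\log n$, the number $c$ of basis functions and the number $m$ of retained lags are deterministic, the sieve bias is small, and a condition implied by the growth condition of QDL holds.

Theorem 1 shows that the retained coefficients are then close in total variation to a *centered* Gaussian vector. They are estimation noise, and the class enters only through the covariance of that noise. Theorem 2 measures the information in this covariance. It gives a lower bound for general bases. For the Legendre basis implemented by QDL, with $m,c\to\infty$, it gives the exact Bayes error along fixed directions: each retained coefficient carries the information of a single observation. Since $mc=o(\sqrt n)$, such differences cannot be resolved at order $n^{-1/4}$, although the raw series resolves them down to order $n^{-1/2}$.

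Next, Theorem 3 identifies what the maximum deviation feature measures in the Legendre case. After scaling, it converges to an explicit function of the AR coefficients at the first and last instants of the record. If two classes agree at those instants and $c\gg\log^2m$, thresholding the feature is asymptotically a coin toss. This refutes the consistency claimed for time-varying AR(1) models in Example 3 of QDL.

Our results concern deterministic, diverging orders, which is the regime of the theory in QDL. Their software instead selects an order for each series by cross-validation. A small selected order can leave a nonzero coefficient among the retained lags, so our results do not conflict with their numerical findings.

We write $|\cdot|$ for the Euclidean norm of a vector or array, which is the Frobenius norm for a matrix, and $\|\cdot\|$ for the operator norm. The total variation distance between laws is $d_{\rm TV}$, and $\Phi$ is the standard normal distribution function. Integrals in $\omega$ use the uniform probability measure on $[-\pi,\pi]$. Constants $C$ may change from line to line, and depend only on the constants in the assumptions.

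Section 2 describes the features and rules. Section 3 states the results, and Section 4 gives examples. All proofs are in the appendix.

## 2 High-lag Features and Classification

### 2.1 Features from the sieve AR fit

Let $\alpha(t)=(\alpha_1(t),\ldots,\alpha_c(t))^\top$ be orthonormal in $L^2[0,1]$, and put $\zeta_c=\sup_t|\alpha(t)|\ge\sqrt c$. Given $(z_i)_{i=1}^n$, let $\widehat\beta=(\widehat a_{j\ell})\in\mathbb R^{bc}$ be the least squares coefficient in the regression of $z_i$ on
$$x_i=(z_{i-1},\ldots,z_{i-b})^\top\otimes\alpha(i/n),\qquad b<i\le n,$$
with $\widehat\beta=0$ if the design is singular. The fitted coefficient functions are $\widehat\phi_j(t)=\sum_\ell\widehat a_{j\ell}\alpha_\ell(t)$.

For $1\le m\le(b+1)/2$, let $\mathcal J=\{b-m+1,\ldots,b\}$. The lag window $\max\{b-b^*+1,b^*\}\le j\le b$ of QDL always has this form. Define the *high-lag array* and the *maximum deviation feature* by
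$$Z=\sqrt n\,(\widehat a_{j\ell})_{j\in\mathcal J,\,\ell\le c},\qquad S=\max_{j\in\mathcal J}\sup_{s,t\in[0,1]}|\widehat\phi_j(s)-\widehat\phi_j(t)|.\tag{1}$$

### 2.2 Classification rules

Consider two classes of independent series of length $n$, all fitted with the same $(b,c,m)$. The error of a rule is the average of its two class-wise misclassification probabilities.

A *high-lag classifier* is any rule that sees the testing series only through $Z$. It may use any number of training series in any way, and may even know both laws. By the Neyman–Pearson lemma, the smallest possible error is
$$\mathcal R_n=\tfrac12\{1-d_{\rm TV}(Z^{(1)},Z^{(2)})\},\tag{2}$$
where $Z^{(g)}$ is the array under class $g$. A *threshold rule* compares $S$ with a threshold, where the threshold and the direction of the comparison may depend arbitrarily on the training data. Algorithm 1 of QDL, run with given $(b,c,m)$, is a threshold rule.

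For the upper bound we use the autocovariances of the fitted coefficients *across lags*,
$$T_{kl}=\frac n{mc}\sum_{j:\ j,\,j+k\in\mathcal J}\int_0^1t^l\,\widehat\phi_j(t)\widehat\phi_{j+k}(t)\,dt,\qquad k,l\ge0.\tag{3}$$
The *quadratic rule* computes $T=(T_{kl})$ for one training series from each class and for the testing series. It assigns the label of the nearer training series in the norm $\|T\|_*=(\sum_{k,l}2^{-k-l}T_{kl}^2)^{1/2}$.

### 2.3 Comparison with existing results

It is classical that the covariance of long AR fits is governed by the inverse autocovariances, which were studied by Cleveland (1972). Berk (1974) and Lewis and Reinsel (1985) prove asymptotic normality of linear functionals of such fits under $b^3/n\to0$. Jirak (2012) obtains a Gumbel limit for their maximum error. These results are for stationary series and allow non-Gaussian innovations. Our Theorem 1 requires Gaussianity, but controls all events, allows time-varying coefficients, and in the stationary case covers $\log n\ll b\ll\sqrt n$.

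For sieve fits, QDL and Ding et al. (2026) give upper bounds on the estimation error. With the Legendre basis, the stochastic term in Theorem 2(a) of QDL is of order $c^2\sqrt{b/n}$. Under our assumptions, Theorem 3 gives the exact order $c\sqrt{\log m/n}$ of $S$, with its constant. The classification guarantee of QDL rests on their signal condition (29). Appendix S1.2 shows that this condition cannot hold when $b\to\infty$.

## 3 Theoretical Analysis

### 3.1 Gaussian locally stationary series and the law of the fitted coefficients

A *curve* is a sequence $\phi=(\phi_k)_{k\ge1}$ of real functions on $[0,1]$. Write
$$a(t,w)=1-\sum_{k\ge1}\phi_k(t)w^k,\qquad 1/a(t,w)=\sum_{k\ge0}\psi_k(t)w^k.$$

**Assumption 1.** There are constants $L\ge1$ and $0<r<1$, not depending on $n$, such that the supremum norms and Lipschitz constants of $\phi_k$ and $\psi_k$ are at most $Lr^k$. For i.i.d. standard normal $(\epsilon_i)_{i\in\mathbb Z}$ and deterministic $\psi_{i,k}$,
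$$z_i=\epsilon_i+\sum_{k\ge1}\psi_{i,k}\epsilon_{i-k},\qquad|\psi_{i,k}-\psi_k(i/n)|\le Lr^k/n,\qquad1\le i\le n.$$

**Assumption 2.** The basis functions are continuously differentiable, and $\|g'\|_{L^2}\le L\zeta_c^2\|g\|_{L^2}$ for every $g$ in their span $\mathcal A_c$.

When $\psi_{i,k}=\psi_k(i/n)$, Assumption 1 describes a subclass of the model of QDL. The additional tolerance admits AR models defined by recursion. Assumption 2 holds for the trigonometric basis, and for the Legendre basis $\alpha_\ell(t)=\sqrt{2\ell-1}\,P_{\ell-1}(2t-1)$, which has $\zeta_c=c$. See Appendix S1.1.

Let $f(t,\omega)=|a(t,e^{\mathrm i\omega})|^{-2}$, $\gamma(t,k)=\int f(t,\omega)e^{\mathrm ik\omega}d\omega$, and $\Gamma(t)=(\gamma(t,j-k))_{j,k\le b}$. Define
$$\Sigma=\int_0^1\Gamma(t)\otimes\alpha(t)\alpha(t)^\top dt,\qquad V=(\Sigma^{-1})_{\mathcal J\mathcal J},\qquad e_c=\sum_{k\ge1}\inf_{g\in\mathcal A_c}\|\phi_k-g\|_\infty.$$
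Here $V$ is the $mc\times mc$ submatrix belonging to the retained lags.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are $C,\eta>0$, depending only on $L$ and $r$, such that with*
$$\rho_n=b\zeta_c\sqrt{c/n}+\sqrt b\,\zeta_ce_c+\sqrt n\,e^{-\eta b},\tag{4}$$
*the following hold.*

*(a) For a deterministic vector $\beta^*$, $d_{\rm TV}\{\sqrt n(\widehat\beta-\beta^*),\mathcal N(0,\Sigma^{-1})\}\le C\rho_n$.*

*(b) $d_{\rm TV}\{Z,\mathcal N(0,V)\}\le C\rho_n$.*

The proof is in Appendix S2.2. We comment on the three terms of (4). The growth condition (28) of QDL requires $bc\,\xi_c^2/\sqrt n\to0$, where $\xi_c=\max_\ell\|\alpha_\ell\|_\infty\ge1$. Since $\zeta_c\le\sqrt c\,\xi_c$, it makes the first term vanish. The second term is the sieve bias. It is zero when the $\phi_k$ lie in $\mathcal A_c$. The third term vanishes when $b/\log n\to\infty$. Note also that $\rho_n\to0$ implies $mc=o(\sqrt n)$.

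### 3.2 The optimal error of high-lag classifiers

Now let the two classes have curves $\phi^{(1)}$ and $\phi^{(2)}$, and let $\rho_n$ be the larger of the two values of (4). Given a curve $\phi$ with autocovariance $\gamma$, define for a direction $h=(h_k)$
$$I(h)=\int_0^1\sum_{k,l\ge1}h_k(t)h_l(t)\gamma(t,k-l)\,\frac{dt}{\pi\sqrt{t(1-t)}}.\tag{5}$$

**Theorem 2.** *Suppose both classes satisfy Assumption 1.*

*(a) For every basis satisfying Assumption 2,*
$$\mathcal R_n\ge\frac12-C\rho_n-C\Big[m\int_0^1\sum_{k\ge1}\{\phi_k^{(1)}(t)-\phi_k^{(2)}(t)\}^2|\alpha(t)|^2dt\Big]^{1/2}.$$

*For (b) and (c), use the Legendre basis, and suppose $m,c\to\infty$ and $\rho_n\to0$. Let $\phi^{(1)}=\phi$ and $\phi^{(2)}=\phi+\delta_nh$, where $\phi$ and $h\ne0$ are fixed and $0<\delta_n\le1$.*

*(b) If $\delta_n\sqrt{mc}\to s\in[0,\infty)$, then $\mathcal R_n\to\Phi\{-s\sqrt{I(h)}/2\}$.*

*(c) If $\delta_n\sqrt{mc}\to\infty$, then the error of the quadratic rule tends to zero.*

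The proof is in Appendix S2.3. The sum in (5) is the Fisher information of one observation at time $t$, in the direction $h$. Part (b) thus says that $Z$ is worth $mc$ observations, spread over time according to the arcsine law. No amount of training data changes this. In contrast, a weighted autocovariance $n^{-1}\sum_iw(i/n)z_iz_{i-k}$ has standard deviation $O(n^{-1/2})$, and for suitable $w$ and $k$ it separates the classes once $\delta_n\sqrt n\to\infty$.

Part (c) shows that the critical order is attained without knowing $\phi$ or $h$. The choice $\delta_n=1$ covers every fixed pair of distinct curves for which $\rho_n\to0$.

The loss is larger when the direction may change with $n$.

**Corollary 1.** *Fix an integer $d\ge1$. Suppose the basis satisfies Assumption 2, and $\mathcal A_c$ approximates every $u\in C^d[0,1]$ uniformly within $Lc^{-d}\|u\|_{C^d}$. Suppose $b/\log n\to\infty$ and $b\zeta_c\sqrt{c/n}+\sqrt b\,\zeta_cc^{-d}\to0$. For any $0<\delta_n=o\{(mc)^{-d/(2d+1)}\}$, there are time-varying AR(1) classes with*
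$$\|\phi_1\|_{C^d}\to0,\qquad\sup_{s,t}|\phi_1(s)-\phi_1(t)|=\delta_n,$$
*for which $\mathcal R_n\to1/2$ against white noise. In particular, one may take $\delta_n=n^{-d/(4d+2)}$.*

This last gap is the square root of the usual pointwise rate $n^{-d/(2d+1)}$ for estimating a time-varying AR coefficient (Moulines et al., 2005; Roueff and Sánchez-Pérez, 2018).

### 3.3 What the maximum deviation feature measures

Let $J_0$ be the Bessel function of order zero, and put
$$v(t)=1+\sum_{k\ge1}\phi_k(t)^2,\qquad\kappa=\sup_{x,y\ge0}\int_0^12u\{J_0(xu)-J_0(yu)\}^2du\in[1,4].$$

**Theorem 3.** *Use the Legendre basis. Suppose Assumption 1 holds, $m,c\to\infty$, and $\rho_n\to0$.*

*(a) For a fixed curve $\phi$, in probability,*
$$\frac{nS^2}{2c^2\log m}\to\Lambda(\phi):=\max\{v(0)+v(1),\ \kappa v(0),\ \kappa v(1)\}.$$

*(b) Let $\phi^{(1)}$ be fixed, and allow $\phi^{(2)}$ to depend on $n$. Put $\Delta_n=\max_{t\in\{0,1\}}\sum_k|\phi_k^{(1)}(t)-\phi_k^{(2)}(t)|$. If*
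$$(\Delta_n^2+c^{-1})\log^3(mc)=o(\log m),\tag{6}$$
*then $\sup_x|\mathbb P_1(S\le x)-\mathbb P_2(S\le x)|\to0$. Consequently, the error of every threshold rule tends to $1/2$, whatever the training sample sizes.*

The proof is in Appendix S2.5. The mechanism is that $\widehat\phi_j(t)$ has noise of order $c/\sqrt n$ at the endpoints, against $\sqrt{c/n}$ in the interior. The feature therefore reports the noise level at the endpoints.

If the curves agree at both endpoints, (6) holds whenever $c\gg\log^2m$, however much they differ in between. If $m$ and $c$ grow as powers of $n$, (6) reads $\Delta_n=o(1/\log n)$. Thus, even at the endpoints, a threshold rule cannot resolve a polynomially small difference.

## 4 Examples

Take the Legendre basis, $b=c=\lfloor n^{1/7}\rfloor$ and $m=b^*=\lfloor b/2\rfloor$. Here $\xi_c^2=2c-1$, and the growth condition of QDL holds for the models below. In both examples $e_c=0$ for large $n$, so $\rho_n=O(n^{-1/7})$.

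**Example 1 (A large fluctuation that is missed).** Let class $g$ follow
$$z_i=\theta_g\,\frac in\Big(1-\frac in\Big)z_{i-1}+\epsilon_i,\qquad0\le\theta_1<\theta_2=3.6.$$
The maximum deviations of the true coefficients are $\theta_1/4$ and $0.9$. Their ratio can be arbitrarily large, and $\theta_1=0$ gives white noise. Both curves vanish at the endpoints, so every threshold rule has error tending to $1/2$ by Theorem 3(b). The quadratic rule, computed from the same fitted coefficients, has error tending to zero by Theorem 2(c).

If instead $\theta_1=0$ and $\theta_2=s/\sqrt{mc}$, then $I(h)=3/128$. The best high-lag classifier has limiting error $\Phi(-s\sqrt{3/512})$. The critical separation is of order $n^{-1/7}$.

**Example 2 (Separation without any fluctuation).** Compare white noise with a stationary AR(1) series with coefficient $0<|\theta|<1$. All population maximum deviations are zero. Nevertheless, the limits $\Lambda$ have ratio $1+\theta^2$. By Theorem 3(a), thresholding $S$ midway between the features of one training series from each class is consistent. So in this regime a larger feature is not evidence of greater nonstationarity.

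It remains open to extend these results to non-Gaussian innovations, and to orders selected from the testing series itself.

# Supplementary Appendix

## S1 Additional discussions

### S1.1 Verification of the assumptions

Consider $z_i=\phi_1(i/n)z_{i-1}+\epsilon_i$, where $\phi_1$ is Lipschitz, $|\phi_1|\le r_0<1$, and $\phi_1(t)=\phi_1(0)$ for $t<0$. Then $\psi_k=\phi_1^k$ and $\psi_{i,k}=\prod_{l=0}^{k-1}\phi_1\{(i-l)/n\}$. Hence $|\psi_{i,k}-\psi_k(i/n)|\le Ck^2r_0^{k-1}/n$, and Assumption 1 holds for any $r\in(r_0,1)$. It also holds for $z_i=\epsilon_i+\theta(i/n)\epsilon_{i-1}$ with $\theta$ Lipschitz and $\sup|\theta|<1$, where $\phi_k=-(-\theta)^k$.

For the trigonometric basis, $\|g'\|_{L^2}\le\pi c\|g\|_{L^2}$. For the Legendre basis, $\int_{-1}^1(P_k')^2=k(k+1)$ gives $\sum_{\ell\le c}\|\alpha_\ell'\|_{L^2}^2=c^2(c^2-1)$. Assumption 2 follows in both cases.

### S1.2 The signal condition of QDL

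In the setting of QDL, $\sup_t|\gamma(t,k)|=O(k^{-\tau})$ with $\tau>1$. Their bound (23) on the weights implies
$$|w_j(k)|\le C(b/\log b)^{1-\tau}+C\,\mathbb I(|j-k|<b/\log b).$$
For a retained lag $j\ge(b+1)/2$ and large $b$, it follows that
$$\sup_{s,t}\Big|\sum_{k\le b}w_j(k)\{\gamma(s,k)-\gamma(t,k)\}\Big|\le C(b/\log b)^{1-\tau}+C\sum_{k\ge b/4}k^{-\tau}=o(b^{2-\tau}).$$
Their condition (29) requires the left side to be of larger order than a quantity that is at least $b^{2-\tau}$. It therefore fails whenever $b\to\infty$, and their Theorem 2(b) and Corollary 1 do not apply in that regime.

## S2 Proofs

We first collect standard facts. For the Gaussian calculus in (F1) and (F2), see Nourdin and Peccati (2012). Let $\epsilon$ be a standard Gaussian vector.

**(F1)** If $P(\epsilon)$ is a polynomial of degree at most $d$ with values in a Euclidean space, then $\mathbb E|\nabla P|^2\le d\,\mathbb E|P|^2$ and $\mathbb E|P|^4\le9^d(\mathbb E|P|^2)^2$. Also, $\operatorname{Var}(\epsilon^\top M\epsilon)\le2|M|^2$.

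**(F2)** For a smooth vector field $y$ that has, with its gradient, polynomial growth, let $\nabla^*y=\epsilon\cdot y-\operatorname{div}y$. Then
$$\mathbb E\nabla^*y=0,\qquad\mathbb E(\nabla^*y)^2\le\mathbb E|y|^2+\mathbb E|\nabla y|^2,\qquad\nabla^*(gy)=g\nabla^*y-y\cdot\nabla g.$$
We apply $\nabla^*$ to matrices column by column.

**(F3)** If the spectra of $V_1,V_2$ lie in a fixed compact subset of $(0,\infty)$, Pinsker's inequality gives $d_{\rm TV}\{\mathcal N(\mu,V_1),\mathcal N(0,V_2)\}\le C(|\mu|+|V_1-V_2|)$.

**(F4)** Let $M$ be the maximum of $N$ centered, jointly Gaussian variables with standard deviations at least $\sigma$. Then $\mathbb P(x<M\le x+y)\le(y/\sigma)(\sqrt{2\log N}+2)$. This is Nazarov's inequality; see Chernozhukov et al. (2017).

**(F5)** For the Legendre basis, put $K_c(s,t)=\alpha(s)^\top\alpha(t)$. Then $|\alpha(0)|=|\alpha(1)|=c$, and
$$|\alpha(t)|^2\le\min\Big\{c^2,\frac{Cc}{\sqrt{t(1-t)}}\Big\},\qquad|(t-s)K_c(s,t)|\le Cc,\qquad\int_0^1(t-s)^2K_c(s,t)^2dt\le Cc.$$
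The first bound follows from $|P_k|\le1$ and Bernstein's inequality. The others follow from the Christoffel–Darboux identity
$$(t-s)K_c(s,t)=a_c\{\alpha_{c+1}(t)\alpha_c(s)-\alpha_c(t)\alpha_{c+1}(s)\},\qquad0<a_c\le1.$$
By Laplace's formula, $c^{-1}|\alpha(t)|^2dt$ converges weakly to the arcsine law. By the Mehler–Heine formula, $P_k\{\cos(x/c)\}-J_0(xk/c)\to0$ uniformly over $k<c$ and bounded $x$. See Szegő (1975, Theorems 3.2.2, 7.3.3, 8.1.1 and 8.21.2).

Finally, under Assumption 1, $f$ is bounded above and away from zero, and is uniformly Lipschitz in $t$. Hence $\Gamma(t)$, $\Sigma$ and $V$ have spectra in $[C^{-1},C]$, and $\|\Gamma(s)-\Gamma(t)\|\le C|s-t|$.

### S2.1 A total variation bound for least squares

The next lemma combines Stein's method (Nourdin and Peccati, 2012) with localized Gaussian integration by parts, a device used for instance by Bally and Caramellino (2014). Related multivariate bounds through relative entropy, with a logarithmic factor, appear in Ledoux et al. (2015). The symbols in this subsection are local to it.

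**Lemma S1.** *Let $A_1,\ldots,A_p$ be strictly lower triangular matrices, orthonormal in the Frobenius inner product, with $\|\sum_uA_u^\top A_u\|\le\lambda$ and $\|\sum_uA_uA_u^\top\|\le\lambda$. Let $B$ be Frobenius-orthogonal to all of them. Put $U=(A_1\epsilon,\ldots,A_p\epsilon)$ and*
$$F=(U^\top U)^{-1}U^\top(\epsilon+B\epsilon),$$
*defined arbitrarily where $U^\top U$ is singular. Then, for a universal constant $C$,*
$$d_{\rm TV}\{F,\mathcal N(0,I_p)\}\le C\rho,\qquad\rho^2=\lambda(p+|B|^2).$$

*Proof.* We may assume $\rho\le1$, so that $\lambda\le1$. For matrices of compatible sizes, the hypotheses give
$$\begin{gathered}\sum_u|A_uM|^2,\ \ \sum_u|A_u^\top M|^2,\ \ \sum_u|MA_u|^2\ \le\ \lambda|M|^2,\\ \Big|\sum_uA_uM_u\Big|^2,\ \ \Big|\sum_uA_u^\top M_u\Big|^2\ \le\ \lambda\sum_u|M_u|^2.\end{gathered}\tag{S1}$$
Writing $\nabla W$ for the Jacobian, define
$$W=U^\top\epsilon=\nabla^*U,\qquad H=U^\top U-I,\qquad K=(\nabla W)U-I,\qquad R=HW-U^\top B\epsilon.$$
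Then $F-W=-(I+H)^{-1}R$.

*Step 1: moment bounds.* The entries of $H$, $K$ and $U^\top B\epsilon$ are centered quadratic forms, with matrices $A_u^\top A_v$, $(A_u+A_u^\top)A_v$ and $A_u^\top B$. For $K$, centering uses $\operatorname{tr}(A_uA_v)=0$. By (F1) and (S1),
$$\mathbb E(|H|^2+|K|^2+|U^\top B\epsilon|^2)\le C\rho^2.$$
We have $\|U\|^2\le1+|H|$, and orthonormality gives $|(\nabla U)M|=|M|$ for any $p\times p$ matrix $M$. Hence (F2) yields, for a matrix function $M$,
$$\mathbb E|\nabla^*(UM)|^2\le C\,\mathbb E\{(1+|H|)(|M|^2+|\nabla M|^2)\}.\tag{S2}$$
For $M=H$, the right side is at most $C\rho^2$ by (F1) and the Cauchy–Schwarz inequality.

The product rule in (F2) gives $HW=\nabla^*(UH)+q$, where
$$q_u=\epsilon^\top\sum_v(A_u^\top A_v+A_v^\top A_u)A_v\,\epsilon.$$
Put $B_1=\sum_vA_v^2$ and $B_2=\sum_vA_vA_v^\top$. By (S1), $|B_1|^2,|B_2|^2\le\lambda p$. Since $\mathbb Eq_u=\langle A_u,B_1+B_2\rangle$, Bessel's inequality gives $|\mathbb Eq|^2\le4\lambda p$. Moreover,
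$$\sum_u\operatorname{Var}q_u\le4\sum_u|A_u^\top B_1|^2+4\sum_u\Big|\sum_vA_v^\top A_uA_v\Big|^2\le8\lambda^2p.$$
Thus $\mathbb E|R|^2\le C\rho^2$. Define
$$Q=\sum_{k=0}^2(|\nabla^kH|^2+|\nabla^kK|^2+|\nabla^kR|^2),$$
a polynomial of degree at most eight. By (F1), $\mathbb EQ^2+\mathbb E|\nabla Q|^2\le C\rho^4$.

*Step 2: localization.* On $\{Q\le1/4\}$, both $\|U\|$ and $\|(I+H)^{-1}\|$ are at most $2$. Differentiating $F-W=-(I+H)^{-1}R$ gives $|\nabla^k(F-W)|\le C\sqrt Q$ there, for $k=0,1,2$. Let
$$M=(\nabla F)U=I+K+\{\nabla(F-W)\}U.$$
On the same set, $|M-I|+|\nabla M|\le C\sqrt Q$. The term in which the derivative falls on $U$ is bounded by the third inequality in (S1).

Choose a universal $q_0\in(0,1/4]$ such that $|M-I|\le1/2$ on $\{Q\le q_0\}$. Let $\chi\in[0,1]$ be a fixed smooth function of $Q$, equal to one for $Q\le q_0/4$ and to zero for $Q\ge q_0/2$. Then $\mathbb E(1-\chi)+\mathbb E|\nabla\chi|^2\le C\rho^2$.

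Put $\Theta=\chi(M^{-1}-I)$, extended by zero, and $Y=\chi U+U\Theta$. We have $|\Theta|+|\nabla\Theta|\le C(\sqrt Q+|\nabla\chi|)$, and
$$(\nabla F)Y=\chi I,\qquad\nabla^*Y-\chi F=\chi(W-F)-U^\top\nabla\chi+\nabla^*(U\Theta).$$
All terms vanish outside $\{Q\le q_0\}$. Applying (S2) to $\Theta$, we obtain
$$\mathbb E|\nabla^*Y-\chi F|\le C\rho.\tag{S3}$$

*Step 3: Stein's equation.* Let $\xi\sim\mathcal N(0,I_p)$, and let $g$ be smooth and compactly supported with $|g|\le1$. Define
$$w(x)=\int_0^1\mathbb E\nabla g(sx+\sqrt{1-s^2}\,\xi)\,ds=\int_0^1\frac{\mathbb E\{\xi\,g(sx+\sqrt{1-s^2}\,\xi)\}}{\sqrt{1-s^2}}\,ds.$$
The second expression shows that $|w|\le\pi/2$. Differentiating $\mathbb Eg(sx+\sqrt{1-s^2}\,\xi)$ in $s$ shows that $x\cdot w(x)-\operatorname{div}w(x)=g(x)-\mathbb Eg(\xi)$.

Let $Y_u$ be the $u$th column of $Y$. The fields $w_u(F)Y_u$ are smooth, because $F$ is smooth near the support of $Y$. Applying (F2) to them and using $(\nabla F)Y=\chi I$ gives
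$$\mathbb E\{\chi\operatorname{div}w(F)\}=\mathbb E\{w(F)\cdot\nabla^*Y\}.$$
Therefore
$$|\mathbb Eg(F)-\mathbb Eg(\xi)|\le2\,\mathbb E(1-\chi)+\frac\pi2\,\mathbb E|\chi F-\nabla^*Y|\le C\rho.$$
Taking the supremum over $g$ proves the lemma. ∎

### S2.2 Proof of Theorem 1

We may assume that the first term of (4) is below a suitable constant. Then $\lambda_0=b\zeta_c^2/n$ is small, and $\sqrt{bc\lambda_0}\le\rho_n$. Define
$$\Sigma_n=\frac1n\sum_{i>b}\mathbb Ex_ix_i^\top,\qquad\beta^*=\Sigma_n^{-1}\,\frac1n\sum_{i>b}\mathbb Ex_iz_i.$$

*Step 1: the design covariance.* For a unit vector $y\in\mathbb R^{bc}$, put $y(t)=(\sum_\ell y_{j\ell}\alpha_\ell(t))_{j\le b}$. Then $\int|y(t)|^2dt=1$, $|y(t)|\le\zeta_c$ and $\int|y'(t)|^2dt\le L^2\zeta_c^4$. The error of the Riemann sum $n^{-1}\sum_{i\le n}g(i/n)$ is at most $n^{-1}\int|g'|$. Taking $g=|y(t)|^2$ gives
$$\frac1n\sum_{i\le n}\alpha(i/n)\alpha(i/n)^\top\preceq2I.\tag{S4}$$
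For $g=y(t)^\top\Gamma(t)y(t)$, the Riemann error is at most $C\zeta_c^2/n$, and the first $b$ terms contribute at most $C\lambda_0$. By Assumption 1, for $j,k\le b<i$,
$$|\operatorname{Cov}(z_{i-j},z_{i-k})-\gamma(i/n,j-k)|\le C(b/n)r^{|j-k|}.$$
Together these bounds give $\|\Sigma_n-\Sigma\|\le C\lambda_0$. Hence $\Sigma_n$ has spectrum in $[C^{-1},C]$, and
$$|\Sigma_n^{-1}-\Sigma^{-1}|\le C\sqrt{bc}\,\lambda_0\le C\rho_n.\tag{S5}$$

*Step 2: application of Lemma S1.* The contribution of $(\epsilon_k)_{k\le0}$ to $z=(z_1,\ldots,z_n)^\top$ is a linear function of $n$ independent standard normal variables. List these first, followed by $\epsilon_1,\ldots,\epsilon_n$, to form $\epsilon\in\mathbb R^{2n}$. Then $z=\Psi\epsilon$, where $\|\Psi\|^2=\|\operatorname{Cov}z\|\le C$. We place vectors indexed by $b<i\le n$ in the coordinates of $\epsilon_{b+1},\ldots,\epsilon_n$, with zeros elsewhere.

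Define $(\mathcal D_{j\ell}z)_i=\alpha_\ell(i/n)z_{i-j}$ and $\widetilde A_{j\ell}=n^{-1/2}\mathcal D_{j\ell}\Psi$. The $\widetilde A_{j\ell}$ are strictly lower triangular, with Frobenius Gram matrix $\Sigma_n$. Both $\sum\mathcal D_{j\ell}^\top\mathcal D_{j\ell}$ and $\sum\mathcal D_{j\ell}\mathcal D_{j\ell}^\top$ are diagonal, with entries at most $b\zeta_c^2$. Therefore $A_u=\sum_v(\Sigma_n^{-1/2})_{uv}\widetilde A_v$ satisfy the hypotheses of Lemma S1, with $p=bc$ and $\lambda=C\lambda_0$.

Define $B$ by $(B\epsilon)_i=z_i-\epsilon_i-x_i^\top\beta^*$. Since $\mathbb Ex_i\epsilon_i=0$, the definition of $\beta^*$ makes $B$ orthogonal to all $A_u$, and
$$|B|^2=\min_\beta\sum_{i>b}\mathbb E(z_i-\epsilon_i-x_i^\top\beta)^2.$$
The vector $F$ of the lemma is $\sqrt n\,\Sigma_n^{1/2}(\widehat\beta-\beta^*)$.

To bound $|B|$, let $z_i(t)=\sum_k\psi_k(t)\epsilon_{i-k}$. This process satisfies $z_i(t)=\sum_k\phi_k(t)z_{i-k}(t)+\epsilon_i$. For $0\le k<i$, the $L_2$ distance between $z_{i-k}$ and $z_{i-k}(i/n)$ is at most $C(k+1)/n$. Truncating at lag $b$ and replacing each $\phi_k$ by its best uniform approximation in $\mathcal A_c$ gives
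$$|B|\le C\sqrt n\,(n^{-1}+r^b+e_c).$$
Since $\sqrt b\,\zeta_c\le\sqrt n$, we get $\sqrt\lambda\,|B|\le C\rho_n$ provided $\eta\le\log(1/r)$. Lemma S1, (S5) and (F3) prove (a).

*Step 3: the mean at high lags.* We use the conjugation argument of Combes and Thomas (1973). By (S4) and $|\operatorname{Cov}(z_i,z_k)|\le Cr^{|i-k|}$, the $c\times c$ blocks of $\Sigma_n$ satisfy $\|(\Sigma_n)_{jk}\|\le Cr^{|j-k|}$. For $E=\operatorname{diag}(e^{\theta j}I_c)_{j\le b}$,
$$\|E\Sigma_nE^{-1}-\Sigma_n\|\le C\sum_{k\in\mathbb Z}r^{|k|}|e^{\theta k}-1|.$$
Choose $\eta$ so small that $e^{2\eta}r<1$ and, for $\theta=\pm2\eta$, the right side is below half the lower bound on the spectrum. Then $\|E\Sigma_n^{-1}E^{-1}\|\le C$. The same argument applies to $\Sigma$, so
$$\|(\Sigma_n^{-1})_{jk}\|+\|(\Sigma^{-1})_{jk}\|\le Ce^{-2\eta|j-k|}.\tag{S6}$$
The $k$th block of $n^{-1}\sum_i\mathbb Ex_iz_i$ has norm at most $Cr^k$, again by (S4). Hence the $j$th block of $\beta^*$ has norm at most $Ce^{-2\eta j}$, and $|\beta^*_{\mathcal J}|\le Ce^{-\eta b}$. Taking the marginal in (a) and applying (F3) proves (b). ∎

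### S2.3 Proof of Theorem 2

By Theorem 1, replacing an array from class $g$ by a $\mathcal N(0,V_g)$ vector changes any probability by at most $C\rho_n$. We make this replacement throughout.

For part (a), put $d_k^2=\int\{\gamma_1(t,k)-\gamma_2(t,k)\}^2|\alpha(t)|^2dt$. Bessel's inequality gives $|(\Sigma_1-\Sigma_2)_{jk}|\le d_{j-k}$. Since $|f_1-f_2|\le C|a_1-a_2|$ on the unit circle, Parseval's identity gives
$$\sum_{k\in\mathbb Z}d_k^2\le C\int_0^1\sum_{k\ge1}(\phi_k^{(1)}-\phi_k^{(2)})^2|\alpha|^2dt.$$
Let $u_k=e^{-2\eta|k|}$. From $\Sigma_2^{-1}-\Sigma_1^{-1}=\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}$ and (S6),
$$|(V_2-V_1)_{jk}|\le C(u*d*u)_{j-k}.$$
Young's inequality gives $|V_2-V_1|^2\le Cm\sum_kd_k^2$. Now (F3) and (2) prove (a).

For parts (b) and (c), we use the commutator approach to Szegő-type limits, as in Arveson (1994). Identify coordinate $(j,\ell)$ with the function $e^{\mathrm ij\omega}\alpha_\ell(t)$ in $L^2(dt\,d\omega)$. Let $\Pi$ project onto the span of these functions for $1\le j\le b$, and let $P$ project onto their span for $j\in\mathcal J$. Functions of $(t,\omega)$ act by multiplication. Then $\Sigma_g=\Pi f_g\Pi$ and $V_g=P\Sigma_g^{-1}P$, with inverses taken on the relevant range and extended by zero.

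Write $A\approx A'$ if $|A-A'|=o(\sqrt{mc})$ in Hilbert–Schmidt norm. This relation is preserved by adjoints and by multiplication by uniformly bounded operators. For every continuous $g$, periodic in $\omega$,
$$gP\approx PgP\approx Pg,\qquad\frac{\operatorname{tr}(PgP)}{mc}\to\langle g\rangle:=\iint g(t,\omega)\,\frac{d\omega\,dt}{\pi\sqrt{t(1-t)}}.\tag{S7}$$
Indeed, the commutators of $P$ with $e^{\pm\mathrm i\omega}$ and with $t$ have bounded norm, and ranks at most $2c$ and $2m$. This proves the first assertion for polynomials in these functions. Uniform approximation extends it, since $|gP|\le\|g\|_\infty\sqrt{mc}$. The second assertion follows from $\operatorname{tr}(PgP)=m\iint g|\alpha|^2$ and (F5).

It suffices to argue along subsequences with $\delta_n\to\delta_*\in[0,1]$. Write $a=a(t,e^{\mathrm i\omega})$ and $f=f_1$ for class 1, and put $\widetilde h=\sum_kh_k(t)e^{\mathrm ik\omega}$. Uniformly in $(t,\omega)$,
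$$f_2\to f_*=|a-\delta_*\widetilde h|^{-2},\qquad\frac{1/f_2-1/f}{\delta_n}\to q:=-2\operatorname{Re}(\bar a\widetilde h)+\delta_*|\widetilde h|^2.$$
By (S7), $\Sigma_1Pf^{-1}P\approx\Pi ff^{-1}P=P$. Hence $\Sigma_1^{-1}P\approx f^{-1}P$, and likewise $\Sigma_2^{-1}P\approx f_*^{-1}P$. It follows that
$$\frac{V_2-V_1}{\delta_n}=P\Sigma_1^{-1}\,\frac{f-f_2}{\delta_n}\,\Sigma_2^{-1}P\approx PqP.\tag{S8}$$
The function $\widetilde h/a$ has only positive Fourier frequencies, and $\langle f|\widetilde h|^2\rangle=I(h)>0$. Since $fq=-2\operatorname{Re}(\widetilde h/a)+\delta_*f|\widetilde h|^2$,
$$\langle fq\rangle=\delta_*I(h),\qquad\text{and}\qquad\langle f^2q^2\rangle=2I(h)\ \text{ if }\delta_*=0.\tag{S9}$$
In particular, $q\ne0$ for every $\delta_*$.

In part (b), $\delta_*=0$. From $V_1PfP\approx P$ we get $V_1^{-1}\approx PfP$, and so $V_1^{-1}(V_2-V_1)/\delta_n\approx PfqP$. The eigenvalues $\nu_i$ of $V_1^{-1}(V_2-V_1)$ are real, and by (S7) and (S9),
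$$\max_i|\nu_i|=O(\delta_n),\qquad\sum_i\nu_i^2\to2s^2I(h).$$
Under class 1, the log likelihood ratio has the law of
$$\ell_n=\frac12\sum_i\Big\{\frac{\nu_i\xi_i^2}{1+\nu_i}-\log(1+\nu_i)\Big\},$$
with independent standard normal $\xi_i$. Taylor expansion and Lyapunov's theorem give $\ell_n\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=s^2I(h)$. The Bayes error $\tfrac12\mathbb E\min(1,e^{\ell_n})$ therefore tends to $\Phi(-\sigma/2)$.

For part (c), put $g_{kl}=t^l\cos(k\omega)$. Then $T_{kl}=\langle Z,g_{kl}Z\rangle_{L^2}/(mc)$. By (F1), $\operatorname{Var}T_{kl}\le C/(mc)$ uniformly in $k$ and $l$. Thus $\mathbb E_g\|T-\mathbb E_gT\|_*^2\le C/(mc)$. By (S7) and (S8),
$$(\mathbb E_2T_{kl}-\mathbb E_1T_{kl})/\delta_n\to\langle qg_{kl}\rangle.$$
The function $q$ is continuous, nonzero and even in $\omega$, so at least one of these limits is nonzero. Hence $\|\mathbb E_2T-\mathbb E_1T\|_*$ is at least of order $\delta_n\gg(mc)^{-1/2}$. By Chebyshev's inequality, with probability tending to one, each of the three feature arrays lies within one fifth of this distance from its class mean. The nearer training series then has the correct label. ∎

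### S2.4 Proof of Corollary 1

Divide $[0,1]$ into $N=\lceil(mc)^{1/(2d+1)}\rceil$ equal intervals. Since $\int_0^1|\alpha|^2=c$, the integral of $|\alpha|^2$ over one of them is at most $c/N$. Let $\phi_1$ be a fixed smooth nonnegative bump, rescaled to that interval and to height $\delta_n$.

Then $\|\phi_1\|_{C^d}=O(\delta_nN^d)\to0$. By Appendix S1.1, Assumption 1 holds with fixed constants for large $n$. Also $e_c=O(c^{-d})$, so $\rho_n\to0$. Finally,
$$m\int_0^1\phi_1^2|\alpha|^2dt\le mc\,\delta_n^2/N\to0,$$
and Theorem 2(a) applies. The last assertion follows from $mc=o(\sqrt n)$. ∎

### S2.5 Proof of Theorem 3

Let $\xi\sim\mathcal N(0,I_{bc})$, and let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^b$. Define
$$G_j(t)=\{\mathbf e_j\otimes\alpha(t)\}^\top\Sigma^{-1/2}\xi,\qquad\widetilde S=\max_{j\in\mathcal J}\sup_{s,t}\{G_j(s)-G_j(t)\}.$$
By Theorem 1, $d_{\rm TV}(\sqrt nS,\widetilde S)\to0$. It suffices to study $\widetilde S$.

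*Step 1: reduction to the endpoints.* Put $\bar s=0$ for $s\le1/2$, and $\bar s=1$ otherwise. Define $\mathcal E_sy=y\otimes\alpha(s)$ for $y\in\mathbb R^b$. Since $\int\alpha(t)K_c(s,t)\,dt=\alpha(s)$,
$$\{\Sigma\mathcal E_s-\mathcal E_s\Gamma(s)\}y=\int_0^1[\{\Gamma(t)-\Gamma(s)\}y]\otimes\alpha(t)\,K_c(s,t)\,dt.$$
By Bessel's inequality and (F5), its squared norm is at most $C|y|^2\int(t-s)^2K_c(s,t)^2dt\le Cc|y|^2$. Also $|s-\bar s|\,|\alpha(s)|\le C\sqrt c$ by (F5). Hence $\|\Sigma\mathcal E_s-\mathcal E_s\Gamma(\bar s)\|\le C\sqrt c$.

For symmetric $M_1,M_2$ with spectra in $[C^{-1},C]$, the formula $M^{-1/2}=\pi^{-1}\int_0^\infty x^{-1/2}(M+xI)^{-1}dx$ and the resolvent identity give
$$\|M_1^{-1/2}\mathcal E-\mathcal EM_2^{-1/2}\|\le C\|M_1\mathcal E-\mathcal EM_2\|.\tag{S10}$$
Therefore, uniformly in $j$ and $s$,
$$\big|\Sigma^{-1/2}\{\mathbf e_j\otimes\alpha(s)\}-\{\Gamma(\bar s)^{-1/2}\mathbf e_j\}\otimes\alpha(s)\big|\le C\sqrt c.\tag{S11}$$

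*Step 2: the maximal variance.* Let $v_j(t)=\{\Gamma(t)^{-1}\}_{jj}$ and $\sigma_j^2=\sup_{s,t}\operatorname{Var}\{G_j(s)-G_j(t)\}$.

If $s\le1/2<t$, then $|K_c(s,t)|\le Cc$. This follows from the second bound in (F5) when $t-s\ge1/4$, and from the first otherwise. By (S11), up to a uniform error $O(c^{3/2})$,
$$\operatorname{Var}\{G_j(s)-G_j(t)\}=\begin{cases}v_j(\bar s)\,|\alpha(s)-\alpha(t)|^2,&\bar s=\bar t,\\ v_j(0)|\alpha(s)|^2+v_j(1)|\alpha(t)|^2,&s\le1/2<t.\end{cases}$$
Put $\kappa_c=c^{-2}\sup_{s,t\le1/2}|\alpha(s)-\alpha(t)|^2$. By the symmetry of the basis,
$$\sigma_j^2/c^2=\max\{v_j(0)+v_j(1),\ \kappa_cv_j(0),\ \kappa_cv_j(1)\}+O(c^{-1/2}).$$

To find the limit of $\kappa_c$, write $1-2s=\cos(x/c)$ and $1-2t=\cos(y/c)$, with $0\le x,y\le\pi c/2$. By (F5), $c^{-2}|\alpha(s)-\alpha(t)|^2$ converges to the integral defining $\kappa$, uniformly over $x,y\le R$. If $\max(x,y)>R$, it is at most $(1+\sqrt{C/R})^2$. Taking $x=0$ and $y\to\infty$ in the definition shows $\kappa\ge1$. Letting $R\to\infty$ gives $\kappa_c\to\kappa$.

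Next, completing the square in $v_j(t)=\max_y\{2y_j-y^\top\Gamma(t)y\}$, and using $\int f^{-1}d\omega=v(t)$, gives
$$v_j(t)=v(t)-\min_{y\in\mathbb R^b}\int f\,\Big|\sum_{k\le b}y_ke^{\mathrm i(k-j)\omega}-\frac1f\Big|^2d\omega.$$
So $v_j(t)\le v(t)$, and $v_j(t)\to v(t)$ as $\min(j,b-j)\to\infty$. Consequently,
$$\max_{j\in\mathcal J}\sigma_j^2\le c^2\{\Lambda+o(1)\},\qquad\min_{j\in\mathcal J,\ j\le b-m/2}\sigma_j^2\ge c^2\{\Lambda-o(1)\}.\tag{S12}$$

*Step 3: proof of (a).* With $t=(1+\cos\theta)/2$, the function $G_j(t)^2$ is a trigonometric polynomial in $\theta$ of degree less than $2c$. The Cauchy–Schwarz inequality for its Fourier coefficients, followed by (F5), gives
$$\mathbb E\|G_j\|_\infty^4\le Cc\int_0^\pi\mathbb EG_j(t)^4\,d\theta\le Cc\int_0^\pi\min(c^4,c^2/\sin^2\theta)\,d\theta\le Cc^4.$$
Gaussian concentration now yields
$$\mathbb P\Big[\sup_{s,t}\{G_j(s)-G_j(t)\}>Cc+x\Big]\le e^{-x^2/(2\sigma_j^2)}.$$
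A union bound and (S12) give $\widetilde S\le\{1+o_{\mathbb P}(1)\}c\sqrt{2\Lambda\log m}$.

For the reverse inequality, consider $j\in\mathcal J$ with $j\le b-m/2$. Choose $(s_j,t_j)$ attaining $\sigma_j$, and put $Y_j=\{G_j(s_j)-G_j(t_j)\}/\sigma_j$. By (S6) and (S12), $|\operatorname{Cov}(Y_j,Y_k)|\le Ce^{-2\eta|j-k|}$.

Given $0<\varepsilon<1$, keep every $p$th index, where the fixed integer $p$ makes all remaining correlations at most $\varepsilon$. By Slepian's inequality, for large $m$, $\max_jY_j$ stochastically dominates
$$\sqrt\varepsilon\,\xi_0'+\sqrt{1-\varepsilon}\max_{1\le i\le m/(3p)}\xi_i'=\{\sqrt{1-\varepsilon}+o_{\mathbb P}(1)\}\sqrt{2\log m},$$
where the $\xi_i'$ are independent standard normal variables. Using (S12) and letting $\varepsilon\to0$ proves (a).

*Step 4: proof of (b).* Construct the fields of both classes from the same $\xi$. At $t\in\{0,1\}$ we have $\|\Gamma_1(t)-\Gamma_2(t)\|\le C\Delta_n$. By (S10) with $\mathcal E=I$, and by (S11), the standard deviation of $G_j^{(1)}(t)-G_j^{(2)}(t)$ is at most $Cc(\Delta_n+c^{-1/2})$ for all $j$ and $t$.

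Let $M_g$ be $\widetilde S_g$ with $s,t$ restricted to the grid $\{i/c^4:0\le i\le c^4\}$. It is a maximum of $N=m(c^4+1)^2$ centered Gaussian variables. By Markov's polynomial inequality, the derivative of a polynomial of degree less than $c$ on $[0,1]$ is bounded by $c^2$ times its range. Together with the Gaussian maximal inequality, this gives
$$(1-c^{-2})\widetilde S_g\le M_g\le\widetilde S_g,\qquad\mathbb E|M_1-M_2|\le Cc(\Delta_n+c^{-1/2})\sqrt{\log N}.$$
By (a) and $\Lambda\ge2$, we have $M_1\ge c\sqrt{\log m}$ with probability tending to one. Since $\log N\asymp\log(mc)$, condition (6) implies
$$\widetilde S_g/M_1=1+o_{\mathbb P}(1/\log N),\qquad g=1,2.\tag{S13}$$

It remains to show that so small a relative change does not affect the distribution function. Fix $x>0$. Among the $N$ variables defining $M_1$, consider those with standard deviation below $x/(2\sqrt{\log N})$. The probability that any of them exceeds $x$ is at most $1/N$. Applying (F4) to the others gives
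$$\sup_{x>0}\mathbb P\{x<M_1\le(1+\theta)x\}\le C\theta\log N+1/N,\qquad\theta>0.$$
With (S13), this shows that the distribution functions of $\widetilde S_1$ and $\widetilde S_2$ are both uniformly within $o(1)$ of that of $M_1$.

Finally, conditional on the training data, the error of a threshold rule differs from $1/2$ by at most $\sup_x|\mathbb P_1(S\le x)-\mathbb P_2(S\le x)|$. This proves (b). ∎
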